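# Symmetry Is the Obstruction to Stable Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single linkage clustering is stable under Gromov–Hausdorff perturbations of the data, and Shiebler proved a related guarantee for the objectives that manifold learning algorithms optimize. We determine how far such guarantees extend to the embeddings themselves. We first prove an impossibility theorem: every stable algorithm, in any target dimension, sends the circle to a single point. We then characterize the embeddings that stable algorithms can produce. In particular, a closed Riemannian manifold can be embedded stably if and only if its isometry group is finite. Next, we allow the guarantee to depend on the number $n$ of data points. For algorithms into $\mathbb R^m$, $m\ge2$, that reproduce $m$-dimensional data, the best Hölder exponent is $1/2$ and the best constant has order $(\log n)^{1/4}$. If the algorithm must also fit every dataset to within a constant factor of the optimum, the best constant has order $\sqrt{\log n}$. Finally, we construct a reweighted form of classical multidimensional scaling that attains these bounds, with no assumption on the data or its spectrum.

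## 1 Introduction

Suppose we are handed the pairwise distances of a finite dataset and we know that they contain small errors. A **manifold learning** algorithm such as Metric Multidimensional Scaling, IsoMap [20] or UMAP [13] turns these distances into a configuration of points in $\mathbb R^m$. We would like this configuration to reflect the shape of the data, and to depend little on the errors or on how the shape was sampled. Carlsson and Mémoli [4] showed that hierarchical clustering can meet this standard. In this paper we ask two questions about manifold learning:

- **Possibility**: Which shapes can be embedded by an algorithm whose sensitivity to noise is bounded independently of the size of the dataset?
- **Cost**: When no such bound exists, how fast must the sensitivity grow with the size of the dataset?

### 1.1 Equivariance and Stability

Shiebler [18] models a manifold learning algorithm as a functor from pseudometric spaces to optimization problems, and studies its equivariance and its stability. His stability results say that nearby datasets have interleaved objectives, and that a minimizer of one objective nearly minimizes the other [18, Propositions 8 and 9].

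Nearby objectives can have distant minimizers, so these results leave open whether the embeddings are close. One might hope to close the gap with a better loss, a regularizer, or a careful rule for choosing among minimizers. We therefore place no restriction on how the embedding is computed. We find that equivariance and stability conflict. A stable algorithm must approximately respect every approximate symmetry of its input, and near a continuously symmetric shape there are too many of these.

### 1.2 Summary of Contributions

In Section 2 we show that stable algorithms collapse the orbits of continuous symmetries (Proposition 1). This gives an impossibility theorem in the style of Kleinberg (Proposition 2). We also show that symmetry is the only obstruction, by characterizing all finite-dimensional outputs of stable algorithms on any given compact space (Propositions 3 and 4).

In Section 3 we determine the best stability available on $n$ points. Dimension one is exceptional (Proposition 5). In every higher dimension we find the trade-off between accuracy and Hölder stability, up to constants that depend only on the dimension (Proposition 6).

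In Section 4 we introduce **Central Design Scaling**, which attains this trade-off (Proposition 7), and we combine it with clustering functors. The proofs are in the Appendix.

### 1.3 Related Work

Kleinberg [11] proved an impossibility theorem for flat clustering. Carlsson and Mémoli [4] showed that it disappears for hierarchical clustering, where single linkage is also stable. Culbertson et al. [5] rule out functorial projections onto tree metrics and cut metrics, and Roddenberry et al. [16] give an axiomatic impossibility theorem for node embeddings. These obstructions come from monotonicity requirements, which we do not impose. Dym et al. [6] show that one often cannot choose a canonical orientation continuously. That obstruction does not apply here, since we compare outputs only up to rigid motion.

The closest positive results concern classical multidimensional scaling. Sibson [19], Arias-Castro et al. [1], and Vishwanath and Arias-Castro [22] compare its output on noisy data with an underlying Euclidean configuration, with bounds that depend on the conditioning of that configuration. Lim and Mémoli [12] prove stability for general inputs in the Gromov–Wasserstein distance. Their input comes with a measure, their error is an average, and their target dimension is unrestricted. Our upper bound holds in a fixed dimension, for every pair of points, between any two datasets.

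Our constructions borrow several ideas. The counterexample is inspired by the failure of additivity of the rotation number [7], and by approximate representations that are far from true ones [9, 17]. The proof of Proposition 3 uses the classical Steiner point formula. The algorithm uses the optimal designs of Kiefer and Wolfowitz [10] and a potential modelled on Pisier's martingale renorming [15]. Canonical weights on metric spaces are also studied by Berriaud and Wattenhofer [2] and by Ishiki [8], although we do not use their results. To our knowledge, the impossibility theorem, the characterization and the rates below are new.

### 1.4 Preliminaries on Correspondences

A **dataset** is a nonempty finite pseudometric space. A **correspondence** between pseudometric spaces $X$ and $Y$ is a relation $R\subseteq X\times Y$ that projects onto both factors. Its **distortion** is
$$\operatorname{dis}R=\sup_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.$$
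The Gromov–Hausdorff distance is half the infimum of these distortions.

A **modulus** is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The isometry group $\operatorname{Isom}(X)$ of a compact metric space is compact in the uniform topology. We write $\lesssim$ and $\asymp$ for comparisons up to constants that depend at most on the target dimension $m$.

## 2 Stable Manifold Learning

**Definition 2.1.** An **embedding algorithm** $\Phi$ assigns to each dataset $X$ a map $x\mapsto A_x$ into a Hilbert space. We record only the pseudometric $\Phi_X(x,x')=\|A_x-A_{x'}\|$. The algorithm is **$m$-dimensional** if the target is always $\mathbb R^m$.

Given a correspondence $R$ between $X$ and $Y$, write $\operatorname{dis}_\Phi R$ for its distortion with respect to $\Phi_X$ and $\Phi_Y$.

**Definition 2.2.** $\Phi$ is **stable** if for every $\Delta>0$ there is a modulus $\omega$ such that
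$$\operatorname{dis}_\Phi R\le\omega(\operatorname{dis}R)\tag{1}$$
for all correspondences between datasets of diameter at most $\Delta$.

Intuitively, a matching of data points that nearly preserves input distances must nearly preserve embedded distances. The modulus may tend to zero arbitrarily slowly. By pulling both pseudometrics back to the set $R$, we see that stability is the conjunction of two properties:

- **Invariance**: Relabelling or repeating points does not change the embedding. That is, a distance-preserving surjection of datasets also preserves $\Phi$.
- **Robustness**: For each $\Delta$ there is a modulus $\omega$ with $\max|\Phi_{(X,d)}-\Phi_{(X,d')}|\le\omega(\max|d-d'|)$ for any two pseudometrics of diameter at most $\Delta$ on the same finite set.

A stable algorithm extends uniquely to totally bounded spaces so that (1) still holds. Indeed, let $\pi_j:X\to X_j$ be nearest-point retractions onto finer and finer finite nets. By (1), the pseudometrics $\Phi_{X_j}(\pi_jx,\pi_jx')$ converge uniformly, and the limit $\Phi_X$ does not depend on the nets. Positivity and rank bounds for Gram matrices pass to the limit, so $\Phi_X$ again comes from a map into Hilbert space, or into $\mathbb R^m$. Thus $\Phi_X$ describes what the algorithm does to dense samples of $X$.

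### 2.1 The Collapse of Symmetric Spaces

**Proposition 1.** *Let $\Phi$ be stable and let $X$ be a compact metric space. Suppose that $g\in\operatorname{Isom}(X)$ moves every point by at most $\delta\in(0,1]$. Then*
$$\Phi_X(x,g^jx)\le3\,\omega(6\delta)\qquad\text{for all }x\in X\text{ and all }j\ge0,$$
*where $\omega$ is the modulus for $\Delta=\operatorname{diam}X+6$. In particular, $\Phi_X$ vanishes on every orbit of every continuous one-parameter group of isometries.*

The bound does not grow with $j$. Consequently every stable algorithm sends each circle, round sphere and flat torus to a point.

Intuitively, we can replace the distance $u$ along an orbit, measured in units of $\delta$, by the nearby staircase function $\lfloor u\rfloor+(u-\lfloor u\rfloor)^\alpha$. For small $\alpha$ this function barely notices a periodic stretching of the orbit, so a stable algorithm barely notices it either. An interval and each of its halves must then be embedded with almost the same variance. In Hilbert space this forces the two halves to have almost the same centroid.

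Call $\Phi$ **non-collapsing** if the diameter of its output on the regular $k$-gon inscribed in the unit circle does not tend to zero as $k\to\infty$.

**Proposition 2.** *No embedding algorithm is invariant, robust and non-collapsing. Any two of these properties can be achieved together.*

### 2.2 Characterizing Stable Embeddings

For finite-dimensional outputs, Proposition 1 has a complete converse.

**Proposition 3.** *Let $X$ be a compact metric space and let $A:X\to\mathbb R^m$ be continuous. The following are equivalent.*

1. *Some stable algorithm satisfies $\Phi_X(x,x')=\|A_x-A_{x'}\|$.*
2. *Some stable $m$-dimensional algorithm does so.*
3. *Every isometry of $X$ preserves $\|A_x-A_{x'}\|$, and the set $\{A\circ g:g\in\operatorname{Isom}(X)\}$ is finite.*

This identifies the shapes that can be learned.

**Proposition 4.** *A nonempty compact subset of $\mathbb R^m$ is reproduced isometrically by some stable algorithm if and only if its isometry group is finite. A closed connected Riemannian manifold is embedded injectively by some stable algorithm if and only if its isometry group is finite.*

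For example, every noncircular ellipse and every closed hyperbolic surface can be embedded stably. The algorithm and its modulus depend on the shape.

### 2.3 Examples

#### 2.3.1 Metric Multidimensional Scaling

For $m\ge2$, every minimizer of the loss $\sum(d_X(x,x')-\|A_x-A_{x'}\|)^2$ reproduces a regular polygon. Therefore no rule for selecting a minimizer is stable. Approximate minimization does not help. On the $k$-gon, the loss of any stable algorithm is asymptotic to the loss of the constant embedding.

#### 2.3.2 IsoMap and UMAP

Any variant of these algorithms, with any normalization, is either unstable or collapses dense samples of the circle. This includes randomized variants. Suppose that for each $R$ the two random outputs can be coupled so that $\mathbb E(\operatorname{dis}_\Phi R)^2\le\omega(\operatorname{dis}R)^2$. Then $(\mathbb E\,\Phi_X^2)^{1/2}$ is a deterministic stable algorithm with values in Hilbert space, and Proposition 1 applies to it.

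#### 2.3.3 Single Linkage Scaling

Shiebler's Single Linkage Scaling fits the single linkage ultrametric $d_X^*$. Passing from $d_X$ to $d_X^*$ does not increase the distortion of any correspondence [4], and ultrametrics embed isometrically in Hilbert space [21]. With unrestricted target dimension this algorithm is therefore stable with $\omega(\epsilon)=\epsilon$. It collapses every connected compact space.

## 3 Optimal Stability on Finite Datasets

We now let the modulus depend on the number of points. The best possible $m$-dimensional fit to $X$ has error
$$e_m(X)=\min_{A:X\to\mathbb R^m}\ \max_{x,x'}\big|d_X(x,x')^2-\|A_x-A_{x'}\|^2\big|.$$

**Definition 3.1.** An $m$-dimensional algorithm is **exact** if $\Phi_X=d_X$ whenever $e_m(X)=0$. For $1\le\kappa<\infty$ it is **$\kappa$-accurate** if $\max|\Phi_X^2-d_X^2|\le\kappa\,e_m(X)$ for every $X$. By $\infty$-accurate we mean exact.

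**Proposition 5.** *(a) There is an exact $1$-dimensional algorithm with $\operatorname{dis}_\Phi R\le C\operatorname{dis}R$ on all datasets, where $C$ is an absolute constant.*

*(b) Let $m\ge2$. If an exact $m$-dimensional algorithm satisfies (1) on datasets with $2m+2$ points and diameter at most $2$, then $\omega(\epsilon)\ge\sqrt\epsilon/(15m)$ for all $\epsilon\le1/2$.*

For $m\ge2$ the best we can hope for is therefore a square root. Let $H(m,n,\kappa)$ be the infimum of the numbers $H$ for which some $\kappa$-accurate $m$-dimensional algorithm satisfies
$$\operatorname{dis}_\Phi R\le H\sqrt{\Delta\cdot\operatorname{dis}R}\tag{2}$$
for all $\Delta$ and all correspondences between datasets with at most $n$ points and diameter at most $\Delta$.

**Proposition 6.** *For each $m\ge2$ there is a finite $\kappa_m$ such that, for all $n\ge2$ and $\kappa_m\le\kappa\le\infty$,*
$$H(m,n,\kappa)\asymp(\log n)^{1/4}+\sqrt{\frac{\log n}{\kappa}}.$$

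Intuitively, $n$ points suffice to build a staircase whose approximate symmetries have relative error $1/\log n$. An algorithm can protect itself by collapsing noisy circles early, but it then loses accuracy. If it collapses them too early, the collapse itself is unstable. These effects balance at $\kappa\asymp\sqrt{\log n}$.

## 4 Central Design Scaling and Functorial Recombination

Classical scaling gives every point the same weight, so repeating a point changes its output. Our algorithm chooses weights from the geometry of the data.

Fix a parameter $\Lambda\ge16m$. Put $q=d_X^2$ and $t=\Lambda\,e_m(X)$, and suppose that $t>0$. On the set $Z=X\times X$ define functions $v_x$ and a symmetric matrix $K$ by
$$v_x(y,y')=\tfrac12\big(q(x,y')-q(x,y)\big),\qquad K\big((x,x'),\cdot\big)=v_x-v_{x'}.$$
For Euclidean data, $K$ is the Gram matrix of the difference vectors. In general $K(z,z)=q(z)$.

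For a probability measure $\mu$ on $Z$, write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and set
$$\operatorname{def}(K,\mu)=\max_{\|\alpha\|_1\le1}\big(\|K\alpha\|_\infty-\sqrt m\,\|K\alpha\|_\mu\big).$$
We call $\mu$ a **design** if $\operatorname{def}(K,\mu)\le t$. Intuitively, a design sees every direction in which the data rises above the noise.

To choose among designs, define a norm on vectors and a seminorm on signed measures by
$$[\alpha]=\max\big(t\|\alpha\|_1,\|K\alpha\|_\infty\big),\qquad\|\nu\|_*=\sup_{[\alpha],[\beta]\le1}\Big|\int(K\alpha)(K\beta)\,d\nu\Big|.$$
Then define the potential
$$V(\mu)=\sup\ \mathbb E\sum_j\|\mu_{j+1}-\mu_j\|_*^2,\tag{3}$$
where the supremum is over finite martingales of probability measures on $Z$ that start at $\mu$. A design is **central** if it is a limit of designs along which $V$ tends to its supremum over all designs.

Finally, fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(\lambda)=\chi_0(\lambda/t)$ and $\varphi(\lambda)=\chi(\lambda)/\sqrt\lambda$, with $\varphi=0$ on $(-\infty,t]$.

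> **Algorithm 1: Central Design Scaling**$(X,m,\Lambda)$
> 1. If $e_m(X)=0$, return an isometric copy of $X$ in $\mathbb R^m$.
> 2. Choose any central design $\mu$.
> 3. Form the operator $(Tu)(z)=\sum_wK(z,w)u(w)\mu(w)$ on $L^2(\mu)$.
> 4. Return $A_x=\varphi(T)v_x$.

**Proposition 7.** *The output distances of Algorithm 1 do not depend on the choice in step 2. The algorithm is $m$-dimensional and $C_m\Lambda$-accurate, where $C_m$ depends only on $m$. On datasets with at most $n$ points it satisfies (2) with*
$$H\lesssim\sqrt\Lambda+\sqrt{\frac{\log n}{\Lambda}}.$$

In particular, the single choice $\Lambda=16m$ gives constant-factor accuracy and the optimal order $\sqrt{\log n}$ for all $n\ge2$ at once.

The proof does not use the triangle inequality, so the input may be any symmetric dissimilarity with zero diagonal. We can therefore follow Shiebler's recombination strategy and apply a clustering functor first. For example, let $d'_X(x,x')$ be the least possible longest step in a chain of at most $k$ steps from $x$ to $x'$. Chains transfer across correspondences, so passing to $d'_X$ increases neither distortion nor diameter. Applying Algorithm 1 to $d'_X$ or to $d^*_X$ gives $m$-dimensional versions of $k$-Path Scaling and Single Linkage Scaling whose embeddings satisfy the stability bound of Proposition 7.

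## 5 Discussion and Future Work

The stability theory of hierarchical clustering does not carry over intact to manifold learning. It fails exactly at spaces with infinitely many symmetries that the embedding is asked to display. On finite data the failure is mild, and we have determined its order of growth.

Our counterexamples use two freedoms of the Gromov–Hausdorff setting: the perturbed distances need not be Euclidean, and a correspondence need not preserve sampling density. They do not contradict results that fix a measure on the data [12]. It would be interesting to find the optimal modulus when all inputs lie in a Euclidean space of high dimension.

We have not shown that a central design can be computed in polynomial time. An efficient algorithm with the guarantees of Proposition 7 remains open, as does the optimal dependence on $m$.

## Appendix: Proofs

### A.1 The Staircase Space

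Let $X$ be a compact metric space, let $g\in\operatorname{Isom}(X)$, and let $k\ge2$. Suppose that both $g$ and $g^k$ move every point by at most $\delta$. Let $N$ be a positive multiple of $4$, and put $M=kN$ and $Y=X\times\mathbb Z/M\mathbb Z$. Call $h:\mathbb R\to\mathbb R$ a **stretch** if $h(s+N)=h(s)+N$ and all difference quotients of $h$ lie in $[1/2,2]$.

**Lemma A.1.** *There is a totally bounded pseudometric on $Y$ with the following properties.*

1. *The graph of $\pi(x,s)=g^{\lfloor s/N\rfloor}x$, where $0\le s<M$, is a correspondence of distortion at most $6\delta$.*
2. *The map $(x,s)\mapsto(x,s+1)$ is an isometry.*
3. *For every stretch $h$, the pairs $((x,s),(x,s'))$ with $s,s'\in\mathbb Z$ and $|h(s)-s'|\le1$ form a correspondence of distortion at most $12\delta/\log N$.*

*Proof.* For $x,y\in X$, let $G_{xy}:\mathbb R\to\mathbb R$ be $k$-periodic, affine between consecutive integers, and equal to $d_X(g^jx,y)$ at $j=0,\dots,k-1$. It is $2\delta$-Lipschitz. Define the increasing function
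$$\psi(jN+u)=j+\frac{\log(1+u)}{\log(1+N)}\qquad(j\in\mathbb Z,\ 0\le u\le N),$$
and set
$$D\big((x,s),(y,r)\big)=G_{xy}\big(\psi(s-r)\big),\qquad d_Y(p,p')=\sup_{o\in Y}|D(p,o)-D(p',o)|.$$
This is well defined modulo $M$, and $d_Y$ is a pseudometric satisfying property 2. It is totally bounded because $d_Y((x,s),(x',s))\le d_X(x,x')$.

For property 1, let $i=\lfloor s/N\rfloor-\lfloor r/N\rfloor\in(-k,k)$. Then $|\psi(s-r)-i|\le1$ and $|G_{xy}(i)-d_X(g^ix,y)|\le\delta$. Hence $|D(p,o)-d_X(\pi p,\pi o)|\le3\delta$. The claim follows because $\sup_o|d_X(\pi p,\pi o)-d_X(\pi p',\pi o)|=d_X(\pi p,\pi p')$.

For property 3, the relation is a correspondence because the gaps in $h(\mathbb Z)$ have length at most $2$. If $s-r=jN+u$ with $0\le u<N$, then $h(s)-h(r)=jN+u'$ with $0\le u'\le N$ and $u/2\le u'\le2u$. This changes $\psi$ by at most $\log2/\log N$. Rounding changes it by at most a further $2/\log N$, since $\psi$ is $(1/\log N)$-Lipschitz. Thus $D$ changes by at most $6\delta/\log N$ between related pairs, and $d_Y$ by at most twice that. ∎

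Suppose that $\Phi$ satisfies (1) for correspondences from $Y$ to itself. Fix $x\in X$. By property 2,
$$\Phi_Y((x,s),(x,r))^2=F(s-r)$$
for an even $M$-periodic function $F$. Put $B=\max\sqrt F$ and $\eta=\omega(12\delta/\log N)$.

**Lemma A.2.** *For every integer $j$,*
$$\sum_{u=0}^N\big|F(jN+u)-F(jN+N/2)\big|\le8B\eta N.$$

*Proof.* Let $1\le u\le N/2$ and $u'=\min(2u,N/2)$. There is a piecewise affine stretch that fixes the multiples of $N$ and sends $u$ to $u'$. By property 3, the values of $\sqrt F$ at $jN+u$ and $jN+u'$ differ by at most $\eta$.

Repeating this move reaches $N/2$. More than $i$ moves are needed only if $u<N/2^{i+1}$, so the total number of moves over all $1\le u\le N/2$ is at most $N$. From $u=0$ we first move to $u=1$ using the identity stretch, and we need at most $N$ moves in all. The upper half of the interval is symmetric. There are at most $4N$ moves, and each changes $F$ by at most $2B\eta$. ∎

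### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $x$ and $j$. By compactness of $\operatorname{Isom}(X)$, there is $k>j+1$ such that $g^k$ moves every point by at most $\delta$. Form the space $Y$, and let $A_s$ be the embedded position of $(x,s)$. Comparison with the one-point space gives $B\le\omega(\Delta)$.

Put $w=N/4$, and let $c_i$ be the centroid of the points $A_s$ with $iw\le s<(i+1)w$. If $s,r$ are independent and uniform in $\{0,\dots,w-1\}$, expanding inner products gives
$$\|c_{i+1}-c_i\|^2=\mathbb E\,F(w+s-r)-\mathbb E\,F(|s-r|).$$
Both arguments lie in $[0,N]$. They take each value with probability at most $1/w$ and $2/w$ respectively. Subtracting $F(N/2)$ from both terms and applying Lemma A.2 gives $\|c_{i+1}-c_i\|^2\le96B\eta$.

The points $(x,s)$ with $jN\le s<(j+1)N$ have the same image under $\pi$. Hence $\|A_{jN}-c_{4j}\|\le\omega(6\delta)$, and likewise $\|A_0-c_0\|\le\omega(6\delta)$. Therefore
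$$\Phi_X(x,g^jx)\le\omega(6\delta)+\|A_{jN}-A_0\|\le3\omega(6\delta)+4j\sqrt{96B\eta}.$$
Let $N\to\infty$, so that $\eta\to0$.

For a one-parameter group $(g_\tau)$, apply the bound to $g=g_{\tau/j}$ and let $j\to\infty$. ∎

*Proof of Proposition 2.* An invariant and robust algorithm is stable. By Proposition 1, its output on the $k$-gon has diameter at most $3\omega(12\pi/k)$ for $k\ge7$, so it is not non-collapsing.

Single Linkage Scaling in unrestricted dimension is invariant and robust. Algorithm 1 with $m=2$ is invariant and non-collapsing. Finally, choose a point $x_0$ in each finite set, independently of the pseudometric. Then $x\mapsto d_X(x,x_0)$ is robust and non-collapsing. ∎

### A.3 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Clearly 2 implies 1, and the case of constant $A$ is trivial. Otherwise we may assume that $A(X)$ affinely spans $\mathbb R^m$ and that its smallest enclosing ball is centred at $0$. If all isometries preserve $\|A_x-A_{x'}\|$, there is then a unique homomorphism $g\mapsto\gamma_g\in O(m)$ with $A\circ g=\gamma_gA$. Write $\Gamma$ for its image.

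**1 implies 3.** The graph of an isometry has distortion zero, so isometries preserve $\Phi_X$. Since $A(X)$ spans $\mathbb R^m$, Proposition 1 shows that for $g$ close enough to the identity we have $\|\gamma_g^j-I\|<1$ for all $j\ge0$. Every unit complex number other than $1$ has a power with nonpositive real part, so $\gamma_g=I$. The kernel is therefore an open subgroup of a compact group, and $\Gamma$ is finite.

**3 implies 2.** Let $a=\max\|A_x\|$. Let $\sigma=\min_{\gamma\in\Gamma\setminus\{I\}}\max_x\|\gamma A_x-A_x\|>0$, with $\sigma=1$ if $\Gamma$ is trivial. Define
$$\xi(s)=\sup_{\operatorname{dis}S\le s}\ \min_{\gamma\in\Gamma}\ \sup_{(x,x')\in S}\|A_{x'}-\gamma A_x\|,$$
where $S$ ranges over correspondences from $X$ to itself. If $\operatorname{dis}S_i\to0$, a subsequence of the closures of the $S_i$ converges in Hausdorff distance to the graph of an isometry. Since $A$ is uniformly continuous, $\xi(s)\to0$ as $s\to0$.

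Choose $\beta>0$ with $\xi(2\beta)\le\sigma/4$. Choose a modulus $p\ge\xi$ with $p(\beta/2)\ge2a+2$. Then choose $0<\beta_1\le\beta/4$ with $p(\beta_1)\le1$.

For a totally bounded space $Y$, call a correspondence $R\subseteq Y\times X$ a **chart** if $\operatorname{dis}R\le\beta$. Two charts determine a unique $\gamma(R,R')\in\Gamma$ such that
$$\|A_{x'}-\gamma(R,R')A_x\|\le\sigma/4\quad\text{whenever }(y,x)\in R,\ (y,x')\in R'.\tag{4}$$
Existence follows from the choice of $\beta$. Uniqueness and the identity $\gamma(R',R'')\gamma(R,R')=\gamma(R,R'')$ follow from $3\sigma/4<\sigma$. Thus $\gamma(R,R')=I$ is an equivalence relation. Composition with isometries of $X$ preserves distortion and permutes its classes transitively.

Let $r(Y)$ be the infimum of the distortions of correspondences between $Y$ and $X$. If $r(Y)<\beta_1$, pick a class $\mathcal C$ and define, for unit vectors $\theta$,
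$$h_y(\theta)=\sup\{\langle\theta,A_x\rangle-p(\operatorname{dis}R):R\in\mathcal C,\ (y,x)\in R\},\qquad B_y=m\int h_y(\theta)\,\theta\,d\theta.$$
The integral is over the uniform probability measure on the unit sphere. Every class contains a chart of distortion less than $\beta_1$, so $-a-1\le h_y\le a$. Charts of distortion greater than $\beta/2$ contribute at most $-a-2$ and can be ignored. Composing the class with $g$ replaces $B$ by $\gamma_gB$. We may therefore define
$$\Phi_Y(y,y')=\big(1-2r(Y)/\beta_1\big)_+\,\|B_y-B_{y'}\|,$$
with $\Phi_Y=0$ when $r(Y)\ge\beta_1$.

Take $Y=X$ and the class of the diagonal. For $R$ in this class, uniqueness in (4) gives $\|A_x-A_y\|\le\xi(\operatorname{dis}R)\le p(\operatorname{dis}R)$ for all $(y,x)\in R$. Hence $h_y(\theta)=\langle\theta,A_y\rangle$ and $B=A$.

It remains to prove stability. Since $\Phi$ is uniformly bounded, it suffices to consider a correspondence $Q$ between $Y'$ and $Y$ of distortion $\epsilon\le\beta_1/4$. We have $|r(Y)-r(Y')|\le\epsilon$. Unless both outputs vanish, both numbers are less than $\beta_1$.

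Fix $R_0\in\mathcal C$ of distortion less than $\beta_1$, and use on $Y'$ the class $\mathcal C'$ of the composite $R_0Q$. If $R\in\mathcal C$ has distortion at most $\beta/2$, then $RQ\in\mathcal C'$. This is because every pair $(x,x')$ tested in (4) for $R_0,R$ is also tested for $R_0Q,RQ$, and these pairs already determine $\gamma$. The same argument sends charts in $\mathcal C'$ of distortion at most $\beta/2$ back to $\mathcal C$, because $R_0QQ^{-1}$ is a chart containing $R_0$.

Each composition adds at most $\epsilon$ to the distortion. For points related by $Q$, the functions $h$ thus differ by at most $\max_{s\le\beta}(p(s+\epsilon)-p(s))$, which tends to zero with $\epsilon$. The cutoff changes by at most $2\epsilon/\beta_1$. So $\Phi$ satisfies (1) on all totally bounded spaces, and it is the extension of its restriction to datasets. ∎

*Proof of Proposition 4.* The first claim is Proposition 3 for the inclusion map.

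The isometry group of a closed Riemannian manifold is a compact Lie group [14]. If it is infinite, it contains a nontrivial one-parameter subgroup, and Proposition 1 rules out injectivity. If it is finite, take any continuous injection $f$ into a Euclidean space and apply Proposition 3 to $A=(f\circ g)_{g\in\operatorname{Isom}(X)}$. ∎

### A.4 Proof of Proposition 5

**(a)** Let $\Delta=\operatorname{diam}X$, let $E(x)=\max_yd_X(x,y)$, and let $\zeta=\min_{a:X\to\mathbb R}\max\big|d_X(x,y)-|a_x-a_y|\big|$. Each of these changes by at most $\epsilon$ across a correspondence of distortion $\epsilon$. If $\Delta=0$ or $\zeta>\Delta/100$, return the constant map.

Otherwise take an optimal $a$ with minimum $0$ and maximum $L$, so that $|L-\Delta|\le\zeta$. Every point of $W=\{E\ge3\Delta/4\}$ is sent within $\Delta/4+2\zeta$ of $0$ or of $L$. This splits $W$ into sets $W_0,W_1$ of diameter less than $\Delta/3$, at distance more than $2\Delta/5$ from each other. The unordered splitting is therefore independent of $a$. Define
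$$f_i(x)=\max_{w\in W_i}\big(d_X(x,w)-2(\Delta-E(w))\big),\qquad A_x=\Big(1-\frac{200\zeta}\Delta\Big)_+\frac{f_0(x)-f_1(x)}2.$$
Exchanging the labels only changes the sign of $A$.

The term of $f_0(x)$ indexed by $w$ is at most $a_x-a_w+5\zeta$, and it is at least $a_x-5\zeta$ when $a_w=0$. Symmetric bounds hold for $f_1$. If $\zeta=0$, this gives $f_0=a$ and $f_1=L-a$, so the algorithm is exact. In general, every maximizer $w$ has $a_w$ within $10\zeta$ of its endpoint, and so $E(w)\ge\Delta-12\zeta\ge0.88\Delta$.

Now consider a correspondence of distortion $\epsilon$, and let $\Delta$ be the larger diameter. Outputs have size $O(\Delta)$, so we may assume that $\epsilon\le\Delta/1000$ and that one of the cutoffs is nonzero. The splitting is then defined on both sides. Partners of maximizers lie in the other set $W$, and the separation of the two parts gives a consistent matching of labels. Hence each $f_i$ changes by at most $5\epsilon$. The cutoff changes by $O(\epsilon/\Delta)$, which proves the bound.

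**(b)** Let $0<w\le1/2$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Consider the points
$$a_0=0,\quad a_i=w\mathbf e_i,\qquad b_0=\mathbf e_1,\quad b_i=\mathbf e_1+w\mathbf e_i\qquad(1\le i\le m).$$
Replacing $b_m$ by $\mathbf e_1-w\mathbf e_m$ changes only the distance from $a_m$ to $b_m$, and changes it by at most $2w^2$. Interpolate linearly between the two metrics. The output distances vary continuously and stay within $\omega(2w^2)$ of the original distances.

Suppose that $\omega(2w^2)\le w/(10m)$. Along the path, the Gram matrix of the embedded edges $a_i-a_0$ stays entrywise within $w^2/(2m)$ of $w^2I$, so these edges form a basis of $\mathbb R^m$. The same holds for the edges $b_i-b_0$. The determinant of the inner products between the two bases is therefore never zero. It is a continuous function of the output distances, yet by exactness it equals $w^{2m}$ at one end and $-w^{2m}$ at the other. This contradiction proves the claim with $\epsilon=2w^2$. ∎

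### A.5 Proof of Proposition 7

For matrices, $\|\cdot\|_\infty$ denotes the largest absolute entry. Write $e=e_m(X)>0$.

**Step 1: designs exist.** An optimal fit gives a positive semidefinite matrix $K_0$ of rank at most $m$ with $\|K-K_0\|_\infty\le2e$. An entrywise bound also bounds the operator norm on $L^2(\mu)$. So $T$ has at most $m$ eigenvalues greater than $t$, and the output is $m$-dimensional.

The Kiefer–Wolfowitz theorem [10] states that for a space $W$ of functions on a finite set, with $\dim W\le m$, there is a probability measure $\mu^\circ$ such that $\|f\|_\infty\le\sqrt m\|f\|_{\mu^\circ}$ for all $f\in W$. We apply it to the column space $W$ of $K_0$.

The function $\operatorname{def}(K,\mu)$ is convex and continuous in $\mu$, and $2\sqrt m$-Lipschitz in $K$. Hence
$$\operatorname{def}(K,\mu^\circ)\le4\sqrt m\,e\le t/4.\tag{5}$$
The designs form a nonempty compact convex set, so central designs exist.

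**Step 2: spectral estimates.** Fix $z\in Z$ and put $k_z=K(z,\cdot)$. The output distance for the pair $z$ is $\rho=\|\varphi(T)k_z\|_\mu$. With $D=\operatorname{diag}\mu$ and $S=D^{1/2}KD^{1/2}$, it equals $\|\varphi(S)D^{1/2}k_z\|_2$, so it is continuous in $(K,\mu,t)$.

Call a triple $(K,\mu,t)$ **regular** if $K$ is symmetric and entrywise within $t$ of a positive semidefinite matrix of rank at most $m$, the measure $\mu$ has full support, and $\operatorname{def}(K,\mu)\le2t$.

**Lemma A.3.** *For a regular triple, $|\rho^2-K(z,z)|\lesssim t$. Along a smooth path of regular triples,*
$$\Big|\frac{d}{ds}\rho^2\Big|\lesssim\rho\,\Big(\frac{\|\dot K\|_\infty+|\dot t|}{\sqrt t}+\sqrt t\,\|\dot\mu\|_*\Big).$$

*Proof.* Let $(u_j)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_j$. All eigenvalues are at least $-t$, and at most $m$ exceed $t$. For every $w\in L^2(\mu)$, the bound on the defect gives
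$$|\langle k_z,w\rangle_\mu|=|(KDw)(z)|\le\sqrt m\|Tw\|_\mu+2t\|w\|_\mu.$$
By duality,
$$\|(|T|+t)^{-1}k_z\|_\mu\le\sqrt m+2.\tag{6}$$
Taking $w=u_i$ and letting $z$ vary also shows that $\|u_i\|_\infty\lesssim1$ when $\lambda_i>t$. For such $i$,
$$u_i=K\beta_i,\qquad\beta_i=Du_i/\lambda_i,\qquad[\beta_i]\lesssim1.\tag{7}$$

For a smooth function $p$ on $[-t,\infty)$, put $\|p\|=\sup|p|+t\sup|p'|$ and $\alpha_p=\sum_jp(\lambda_j)u_j(z)Du_j$. Write $p(\lambda)=p(0)+\lambda p_1(\lambda)$, and let $\mathbf 1_z$ be the indicator of $z$. Then
$$\alpha_p=p(0)\mathbf 1_z+D\,p_1(T)k_z,\qquad K\alpha_p=p(T)k_z.$$
Since $(|\lambda|+t)|p_1(\lambda)|\le2\|p\|$, inequality (6) and the bound on the defect give
$$\|\alpha_p\|_1\lesssim\|p\|,\qquad[\alpha_p]\lesssim t\|p\|+\sup_{\lambda\ge-t}(|\lambda|+t)|p(\lambda)|.\tag{8}$$
For $p=1-\chi^2$ we have $(K\alpha_p)(z)=K(z,z)-\rho^2$, so (8) proves the first claim.

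For the second claim, put $f(\lambda)=\lambda\varphi(\lambda)$ and $B_i=f(\lambda_i)u_i(z)$. Then
$$\rho^2=\sum_iB_i^2=\big(D^{-1/2}f^2(S)D^{-1/2}\big)_{zz}.$$
Write $F[\lambda,\lambda']$ for the divided difference of a smooth function $F$. The Daleckii–Krein formula [3, Theorem V.3.3] states that, in an eigenbasis of $S$, the derivative of $F(S)$ has entries $F[\lambda_i,\lambda_j]\dot S_{ij}$.

Put $\nu_{ij}=\int u_iu_j\,d\dot\mu$. In the eigenbasis $(D^{1/2}u_j)$ we have
$$\dot S_{ij}=(Du_i)^{\mathsf T}\dot K(Du_j)+\tfrac12(\lambda_i+\lambda_j)\nu_{ij}.$$
The two outer factors $D^{-1/2}$ contribute $-\frac12(f^2(\lambda_i)+f^2(\lambda_j))\nu_{ij}$. Since $f^2=\lambda\chi^2$, the total coefficient of $\nu_{ij}$ simplifies to $\lambda_i\lambda_j\,(\chi^2)[\lambda_i,\lambda_j]$. At fixed $t$, the derivative of $\rho^2$ is therefore
$$\sum_{i,j}u_i(z)u_j(z)\Big((f^2)[\lambda_i,\lambda_j]\,(Du_i)^{\mathsf T}\dot K(Du_j)+\lambda_i\lambda_j\,(\chi^2)[\lambda_i,\lambda_j]\,\nu_{ij}\Big).$$
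We now use $(F^2)[\lambda,\lambda']=(F(\lambda)+F(\lambda'))F[\lambda,\lambda']$ and the symmetry in $i,j$, and we restore the dependence on $t$. With $a_i=f[\lambda_i,\cdot]$ and $c_i=\chi[\lambda_i,\cdot]$, this gives
$$\frac d{ds}\rho^2=2\sum_{\lambda_i>t}B_i\Big((Du_i)^{\mathsf T}\dot K\alpha_{a_i}+\sqrt{\lambda_i}\int u_i\,K\alpha_{c_i}\,d\dot\mu+\dot t\,\partial_tf(\lambda_i)\,u_i(z)\Big).\tag{9}$$

We have $|f'|,|\partial_tf|\lesssim t^{-1/2}$ and $|f''|\lesssim t^{-3/2}$, so $\|a_i\|\lesssim t^{-1/2}$. Since $\|Du_i\|_1\le1$, the first and third terms in the bracket are $\lesssim(\|\dot K\|_\infty+|\dot t|)/\sqrt t$.

For the middle term we claim that $[\alpha_{c_i}]\lesssim t/\lambda_i$. There are two cases.

- If $\lambda_i\ge4t$, then $c_i(\lambda)=(1-\chi(\lambda))/(\lambda_i-\lambda)$ on $[-t,2t]$, and $c_i$ vanishes beyond $2t$. So $\|c_i\|\lesssim1/\lambda_i$.
- If $t<\lambda_i<4t$, then $\|c_i\|\lesssim1/t$, and $|c_i(\lambda)|\le2/\lambda$ for $\lambda\ge8t$.

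In both cases (8) proves the claim. By (7), the middle term is $\lesssim t\lambda_i^{-1/2}\|\dot\mu\|_*\le\sqrt t\|\dot\mu\|_*$. Finally, $\sum_i|B_i|\le\sqrt m\rho$. ∎

**Step 3: the potential.** From now on suppose that $|X|\le n^2$, and put $b=1+\sqrt{\log n}/\Lambda$. For any seminorm $P$, let $V_P$ be the potential (3) with $P$ in place of $\|\cdot\|_*$. We use four facts.

- By Minkowski's inequality, $\sqrt{V_P}$ is monotone, homogeneous and subadditive in $P$.
- Prepending one step to a pair of martingales shows that $V_P$ is concave and that
$$V_P\Big(\frac{\mu+\mu'}2\Big)\ge\frac{V_P(\mu)+V_P(\mu')}2+\frac{P(\mu-\mu')^2}4.\tag{10}$$
- For $P=\|\cdot\|_1$ we have $V_P\le2\log|Z|\le8\log n$. Indeed, the expected drop in entropy at one step is $\mathbb E\,\mathrm{KL}(\mu_{j+1}\|\mu_j)$, which is at least $\frac12\mathbb E\|\mu_{j+1}-\mu_j\|_1^2$ by Pinsker's inequality.
- If $P(\nu)=\|\int\Psi\,d\nu\|$ for a Hilbert-valued function $\Psi$, then $V_P\le\max\|\Psi\|^2$, because martingale increments are orthogonal.

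If $[\alpha]\le1$, then $K\alpha$ is uniformly within $2/\Lambda$ of $K_0\alpha\in W$, and $\|K_0\alpha\|_\infty\le2$. Let the coordinates of the vector-valued function $\phi$ be an $L^2(\mu^\circ)$-orthonormal basis of $W$. The choice of $\mu^\circ$ gives $\|\phi(z)\|^2\le m$ for all $z$. Hence
$$\|\nu\|_*\le4\Big\|\int\phi\phi^{\mathsf T}d\nu\Big\|_{\mathrm{Frob}}+\frac6\Lambda\|\nu\|_1,\qquad\text{and so}\qquad V\lesssim b^2.\tag{11}$$

**Step 4: two inputs on the same set.** Let $q,\tilde q$ be two inputs on $X$, with $\epsilon=\max|q-\tilde q|$. Then $\|K-\tilde K\|_\infty\le2\epsilon$ and $|e-\tilde e|\le\epsilon$. We claim that, for any choices of central designs,
$$|\rho-\tilde\rho|\lesssim b\sqrt{\Lambda\epsilon}.\tag{12}$$

Mixing a design with a small multiple of the uniform measure gives a regular triple. By Lemma A.3 and continuity, $|\rho^2-q(z)|\lesssim\Lambda e$. This is the accuracy claim, and it holds trivially when $e=0$. If $e\le100\epsilon$, it gives $|\rho^2-\tilde\rho^2|\lesssim\Lambda\epsilon$, which implies (12). We may therefore assume that $\theta=\epsilon/e<1/100$.

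Let $(K_s,t_s)$ interpolate linearly between $(K,t)$ and $(\tilde K,\tilde t)$, and let $\|\cdot\|_{*,s}$ be the associated seminorm. Along this path the norms $[\cdot]$ agree up to a factor $1+O(\theta)$, and $\|(K_s-K)\alpha\|_\infty\le(2\theta/\Lambda)[\alpha]$. Hence, for an absolute constant $C$,
$$\|\nu\|_{*,s}\le(1+C\theta)\|\nu\|_*+\frac{C\theta}\Lambda\|\nu\|_1,\tag{13}$$
and the same holds with the two seminorms exchanged. By Step 3, $|V-\tilde V|\lesssim\theta b^2$ everywhere.

If $\tilde\mu$ is a design for $\tilde q$, then $\operatorname{def}(K,\tilde\mu)\le(1+2\theta)t$. By (5) and convexity, $\mu'=(1-4\theta)\tilde\mu+4\theta\mu^\circ$ is a design for $q$. Since $V$ is concave and nonnegative,
$$V(\mu')\ge(1-4\theta)V(\tilde\mu)\ge\tilde V(\tilde\mu)-O(\theta b^2).$$
The same argument applies in the other direction. Thus the suprema of $V$ and $\tilde V$ over their respective designs differ by $O(\theta b^2)$.

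Let $\mu$ and $\tilde\mu$ run through maximizing sequences that converge to the chosen central designs. The midpoint of $\mu$ and $\mu'$ is a design for $q$, so (10) gives $\|\mu-\mu'\|_*^2\lesssim\theta b^2+o(1)$. Also $\|\mu'-\tilde\mu\|_*\le\|\mu'-\tilde\mu\|_1\le8\theta$. In the limit, the central designs satisfy
$$\|\mu-\tilde\mu\|_*\lesssim b\sqrt\theta.$$
By (13), the same bound holds in each $\|\cdot\|_{*,s}$.

Now interpolate linearly from $\mu$ to $\tilde\mu$. We have $\operatorname{def}(K_s,\mu_s)\le(1+2\theta)t<2t_s$, and $K_s$ is entrywise within $3e\le t_s$ of the rank-$m$ matrix from Step 1. After mixing in a small multiple of the uniform measure, the path is regular. Apply Lemma A.3 to $\sqrt{\rho^2+\tau}$, integrate, and let both $\tau$ and the mixing weight tend to zero. We obtain
$$|\rho-\tilde\rho|\lesssim\frac{\Lambda\epsilon}{\sqrt t}+b\sqrt{t\theta}=\sqrt{\Lambda\epsilon}\,(\sqrt\theta+b),$$
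which proves (12). The case $\epsilon=0$ shows that the output is independent of the central design.

**Step 5: repeated points.** Let $\pi:X'\to X$ be a distance-preserving surjection, and write $\pi$ also for the induced map $Z'\to Z$. Then $e_m(X')=e_m(X)$ and $K'\alpha=(K\pi_*\alpha)\circ\pi$. Since $\pi_*$ maps the $\ell_1$ unit ball onto the $\ell_1$ unit ball,
$$\operatorname{def}(K',\mu')=\operatorname{def}(K,\pi_*\mu'),\qquad\|\nu\|'_*=\|\pi_*\nu\|_*.$$
Martingales starting at $\mu'$ push forward. Martingales starting at $\pi_*\mu'$ lift, using the conditional distributions of $\mu'$ on the fibres. Hence $V'(\mu')=V(\pi_*\mu')$, and central designs push forward to central designs.

Composition with $\pi$ is an isometry $L^2(\pi_*\mu')\to L^2(\mu')$. It intertwines $T$ with $T'$ and sends $k_{\pi z}$ to $k'_z$. So the algorithm is invariant.

Finally, let $R$ be a correspondence between datasets with at most $n$ points and diameter at most $\Delta$. Pull both inputs back to the set $R$, which has at most $n^2$ elements. Their squares differ by at most $2\Delta\operatorname{dis}R$, so (12) completes the proof. ∎

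### A.6 Proof of Proposition 6

For the upper bound, put $\kappa_m=16mC_m$ and apply Proposition 7 with
$$\Lambda=\min\big(\kappa/C_m,\ \max(16m,\sqrt{\log n})\big).$$

For the lower bound, suppose that a $\kappa$-accurate algorithm satisfies (2). Comparing a two-point space with a one-point space shows that $H\ge1$. We may therefore assume that $n$ is large. We may also assume that $H^2\le\log n$, since otherwise there is nothing to prove.

Let $k=\lceil C_0\min(\kappa,H^2)\rceil$ for a large absolute constant $C_0$. Choose a multiple $N$ of $4$ with $N\ge\sqrt n$ and $k^2N\le n$. Apply Section A.1 to the regular $k$-gon $X$ in the unit circle, with $g$ the rotation through $\delta=2\pi/k$. The space $Y$ has at most $n$ points and diameter at most $3$.

We first show that the algorithm nearly reproduces the polygon on $Y$. Let $d_0$ be the pullback of $d_X$ to $Y$ along the projection of Lemma A.1.

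- If $\kappa\le H^2$, use $|d_Y^2-d_0^2|\le30\delta$. This gives $e_m(Y)\le30\delta$ and $|\Phi_Y^2-d_0^2|\le30\delta(\kappa+1)$.
- If $\kappa>H^2$, use exactness on $X$ and (2). This gives $|\Phi_Y-d_0|\le H\sqrt{18\delta}$.

Put $\theta=2\pi/M$. In both cases, for $C_0$ large enough,
$$|F(u)-(2-2\cos\theta u)|\le\tfrac12\quad\text{for all }u.$$
In particular $B\le3$.

Define $a_\ell=-\frac1M\sum_{u=0}^{M-1}F(u)\cos(\ell\theta u)$. The last estimate gives $a_1\ge1/2$. If $A_s$ is the embedded position of $(x,s)$, then for $0<\ell<M$ we also have
$$a_\ell=2\Big\|\frac1M\sum_se^{i\ell\theta s}A_s\Big\|^2\ge0.$$

We test $F$ against
$$\phi(u)=\cos\theta u+\lambda\cos\big((k-1)\theta u\big),\qquad\lambda=\frac{\tan((k-1)\theta/2)}{\tan(\theta/2)}.$$
Since $(k-1)\theta/2\le\pi/4$, we have $0<\lambda\le2(k-1)$ and $|\phi|\le2k$. Let $\sum'$ denote a sum whose two end terms have weight $1/2$. Then
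$${\sum_{u=jN}^{(j+1)N}}{}'\cos\beta u=\frac{\sin(\beta(j+1)N)-\sin(\beta jN)}{2\tan(\beta/2)}.$$
Because $\sin((k-1)\theta jN)=-\sin(\theta jN)$, the function $\phi$ has weighted sum zero on each of these $k$ blocks. We may therefore subtract the constant $F(jN+N/2)$ from $F$ on each block. By Lemma A.2,
$$\frac12\le a_1+\lambda a_{k-1}=-\frac1M\sum_{u=0}^{M-1}F(u)\phi(u)\le\frac{k\cdot2k\cdot8B\eta N}{M}\le48k\eta.$$

Here (2) lets us take $\eta=H\sqrt{36\delta/\log N}$. Hence $H^2k\gtrsim\log N\gtrsim\log n$, that is,
$$H^2\min(\kappa,H^2)\gtrsim\log n.$$
This gives both $H\gtrsim(\log n)^{1/4}$ and $H\gtrsim\sqrt{\log n/\kappa}$. ∎
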